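# Two-Sided Support Representations of Complement Submodular Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Complement Submodular Information (CSI) scores a split of a dataset by $f(A)+f(V\setminus A)-f(V)$. It is meant to reward splits that support every hidden slice of the data from both sides. For Facility Location and Saturated Coverage this reading is literal: the objective is a sum of terms $\min\{h(A),h(V\setminus A)\}$ with $h$ monotone submodular. We ask whether every CSI objective has such a form.

We show that it does, up to a logarithmic factor. Every CSI objective on $n$ points is within a factor $8\log_2 n$ of such a sum, indexed by a hierarchy of at most $n-1$ slices. Five of the six standard instantiations have an exact representation. The sixth, LogDet, can require a factor $\Omega(\log n/\log\log n)$, even for an RBF kernel and with any number of terms.

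We also determine how much of Shearer's inequality survives for CSI. If a list of splits separates $r$ times every pair that a target split separates, then its total value is at least $\Omega\big(r/\sqrt{\min\{r,\log n\}}\big)$ times that of the target. This is optimal for all $r$ and $n$. In particular, an unbiased pairwise independent split attains a $\Theta(1/\sqrt{\log n})$ fraction of the optimum in the worst case.

## 1 Introduction

Monotone submodular functions are a standard way to measure how well a subset represents a dataset. When data is divided into a training set and a test set, both parts should be representative. For this purpose, Iyer [1] proposed maximizing the *Complement Submodular Information*
$$g(A)=f(A)+f(V\setminus A)-f(V).$$
That paper explains the behavior of these objectives through closed forms. For example, Facility Location gives
$$\mathrm{FLCI}(A)=\sum_{i\in V}\min\Big\{\max_{j\in A}s_{ij},\ \max_{j\notin A}s_{ij}\Big\},$$
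so each point is worth as much as its weaker side offers.

The general definition does not display this structure. It is a difference of quantities that may be far larger than $g$, so multiplicative facts about $f$ need not carry over. No comparable closed form is given in [1] for LogDet, although that objective is also reported to balance hidden slices. This suggests the following question.

> Is every CSI objective, at least approximately, a sum over slices of the monotone submodular score of the weaker side?

Sums of minima were noted for Set Cover and Facility Location by Iyer et al. [2], and a single minimum is the objective of robust submodular partitioning [3]. CSI objectives are exactly the normalized symmetric submodular functions [4, 5], so the closest earlier results concern approximations of that class. Devanur et al. [6] approximate it by graph cuts within a factor $n-1$, which is the best published bound we know of for our question. Beideman et al. [7] show that hypergraph cuts, whose scores are weighted indicators, must lose $\Omega(n^{1/3}/\log^2 n)$. Square roots of quadratic forms achieve $\sqrt n$ [8].

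We show that general monotone scores bring the loss down from polynomial to logarithmic. The construction adapts the hierarchical graph decompositions of Räcke [9] and Räcke and Shah [10], in which a cheapest balanced separator is well connected. A general CSI objective has no edges to remove, so we supply substitutes both for the separator and for the pieces it leaves.

Our contributions are as follows.

- We represent every CSI objective in two-sided form within a factor $8\log_2 n$ (Theorem 1).
- We prove a lower bound of $\Omega(\log n/\log\log n)$ for LogDetCI. The other five instantiations in [1] lose nothing (Theorem 2 and Section 4).
- We prove an optimal Shearer inequality for CSI and apply it to splits generated by hashing (Theorem 3 and Corollary 1).

## 2 Preliminaries

Let $V$ have $n\ge2$ elements. Write $\bar A=V\setminus A$ and $f(X\mid S)=f(X\cup S)-f(S)$. A function $f$ is submodular if $f(X\mid S)\ge f(X\mid T)$ whenever $S\subseteq T$ and $X\cap T=\emptyset$. It is normalized if $f(\emptyset)=0$.

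A *score* is a normalized monotone submodular function. We use two standard facts about a score $h$.

- **Greedy vectors.** The marginal gains along any ordering form a vector $\pi\ge0$ with $\pi(V)=h(V)$ and $\pi(A)\le h(A)$ for all $A$.
- **Shearer's inequality** ([11], in its submodular form). If a random set $A$ contains each element of $B$ with probability at least $\delta$, then $\mathbb E\,h(A)\ge\delta\,h(B)$.

A *CSI objective* is a function $g(A)=f(A)+f(\bar A)-f(V)$ with $f$ a score. Equivalently, $g$ is normalized, symmetric and submodular [5, Theorem 4.4]. Such a function is nonnegative. Adding a modular function to $f$ does not change $g$, so Graph Cut and LogDet are covered even when they are not monotone.

A set *separates* two points if it contains exactly one of them. For $t\in V$, let $A^t$ denote whichever of $A$ and $\bar A$ does not contain $t$.

## 3 Two-Sided Support Objectives

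### 3.1 Definition

A *two-sided objective* is a finite sum
$$H(A)=\sum_c\min\{h_c(A),\,h_c(\bar A)\}$$
in which every $h_c$ is a score. The *distortion* $\alpha(g)$ is the infimum of the numbers $\alpha\ge1$ for which some two-sided $H$ satisfies
$$g(A)\le H(A)\le\alpha\,g(A)\qquad\text{for all }A\subseteq V.$$

### 3.2 Properties

Up to a factor of two, a two-sided objective is one in which every point rates the opposite side.

**Proposition 1.** *For every two-sided $H$ there are scores $(h_t)_{t\in V}$ such that $K(A)=\sum_t h_t(A^t)$ satisfies $H\le K\le2H$.*

Inequalities for monotone functions can then be applied one point at a time.

**Proposition 2.** *Let $H$ be two-sided. If a random set $A$ separates each pair $u\in B$, $v\notin B$ with probability at least $\delta$, then $\mathbb E\,H(A)\ge\frac\delta2H(B)$.*

The proofs of all numbered results are in Appendix A.

## 4 Instantiations

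Table 1 lists the six objectives of [1]. Similarities are symmetric and nonnegative.

| Objective | Scores $h_c(X)$ | Worst-case distortion |
|---|---|---|
| FLCI | $\max_{j\in X}s_{ij}$ | $1$ |
| GCCI | $s_{ij}\,\mathbf 1[X\cap\{i,j\}\ne\emptyset]$ | $1$ |
| PSCCI | $\Pr[N_i=N]\,\mathbf 1[X\cap N\neq\emptyset]$ | $1$ |
| SCCI | $\min\{\theta_i,\sum_{j\in X}s_{ij}\}$ | $1$ |
| FBCI | multiples of scores of SCCI type | $1$ |
| LogDetCI | no exact form in general | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |

*Table 1: Two-sided forms of the CSI instantiations.*

### 4.1 Facility Location, Graph Cut and Probabilistic Set Cover

FLCI is two-sided as displayed above. GCCI is a graph cut and has one term for each unordered pair. For PSCCI, let $N_i$ contain each $j$ independently with probability $p_{ij}$. The $i$th summand is the probability that $N_i$ meets both sides, which gives one term for each value $N$ of $N_i$.

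### 4.2 Saturated Coverage and Feature-Based Functions

As observed in [1], for $a,b,\tau\ge0$,
$$\min\{a,\tau\}+\min\{b,\tau\}-\min\{a+b,\tau\}=\min\{a,b,\theta\},\qquad \theta=\min\{\tau,(a+b-\tau)_+\}.$$
When $a$ and $b$ are the weights of the two sides, $\theta$ does not depend on the split. Hence SCCI is two-sided.

On any finite set of nonnegative arguments, a concave $\psi$ with $\psi(0)=0$ equals a linear function plus a nonnegative combination of functions $\min\{x,\tau\}$. The linear part cancels in the CSI objective, so FBCI is two-sided as well.

### 4.3 LogDet

For a positive definite matrix $S$,
$$\mathrm{LogDetCI}(A)=\log\det S_A+\log\det S_{\bar A}-\log\det S.$$
This is twice the Gaussian mutual information used in sensor placement [12]. The next section shows that it can be almost as far from two-sided as any CSI objective.

## 5 Representation

### 5.1 A Hierarchy of Slices

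A family of sets is *laminar* if any two members are nested or disjoint.

**Theorem 1.** *For every CSI objective $g$ there are a laminar family $\mathcal C$ of at most $n-1$ subsets of $V$ and a score $h_C$ on each $C\in\mathcal C$ such that, for all $A\subseteq V$,*
$$g(A)\ \le\ \sum_{C\in\mathcal C}\min\{h_C(C\cap A),\,h_C(C\setminus A)\}\ \le\ 8\log_2 n\cdot g(A).$$

Thus every CSI objective has its own hierarchy of hidden slices. The bound is multiplicative, holds for every split, and needs no curvature assumption.

Intuitively, we price a partition by the expected value of $g$ on a random union of its parts. We then take the cheapest partition into parts of size at most $n/2$. One score accounts for all interaction between the parts, and by minimality it is at most $8g$ on the smaller side of any split. We recurse inside the parts.

### 5.2 A Nearly Matching Lower Bound

**Theorem 2.** *Let $L\ge1$ be an integer and let $n\ge3(L+2)^{3L}$. There are unit vectors $z_1,\dots,z_n$ and a bandwidth $\sigma$ such that, for the RBF kernel $S_{uv}=\exp(-\|z_u-z_v\|^2/2\sigma^2)$,*
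$$\alpha(\mathrm{LogDetCI})\ge\frac{L+1}{156}.$$
*Hence the worst-case distortion on $n$ points is $\Omega(\log n/\log\log n)$.*

The bound applies to all two-sided objectives, laminar or not. The example is a factor model with factors at $L+1$ nested scales. A point can reveal a factor at any scale, yet it carries only a constant amount of information in total. A two-sided objective must pay for that point separately at each scale.

## 6 Application to Hashed Splits

Train/test splits are often made by hashing an identifier, and simple hash families provide only limited independence. Proposition 2 shows that pairwise independence suffices for two-sided objectives. Theorem 1 extends this to all CSI objectives with a loss of $O(\log n)$. We now determine the true loss.

**Theorem 3.** *Let $g$ be a CSI objective and $r\ge1$. Suppose that each pair $u\in B$, $v\notin B$ is separated by at least $r$ of the sets $A_1,\dots,A_k$. Then*
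$$\sum_{i=1}^k g(A_i)\ \ge\ \max\Big\{\sqrt r,\ \frac{r}{12\sqrt{\ln n}}\Big\}\,g(B).$$
*For all $r$ and $n$, the coefficient is optimal up to an absolute constant.*

**Corollary 1.** *Write $\mathrm{OPT}=\max_Bg(B)$.*

1. *If the events $\{v\in A\}$ are pairwise independent, each with probability $p$, then $\mathbb E\,g(A)\ge\frac{p(1-p)}{6\sqrt{\ln n}}\,\mathrm{OPT}$.*
2. *For $p=1/2$ and infinitely many $n$, there are such a distribution and a nonzero $g$ with $\mathbb E\,g(A)\le\frac{2}{\sqrt{\log_2n}}\,\mathrm{OPT}$.*
3. *There is a list of $\lceil32\ln n\rceil$ splits, depending only on $n$, that contains a split of value at least $\mathrm{OPT}/(12\sqrt{\ln n})$ for every CSI objective.*

The inequality comes from applying the interpolation proof of the Sudakov–Fernique inequality [13] to the Lovász extension. The tight example is a Reed–Muller matroid, analyzed by a dimension count in the style of Smolensky [14].

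The closest work to this section is that of Chekuri, Ueltzen and Vondrák [15]. They study fixed families that contain an approximate maximizer of every nonnegative submodular function, and they reduce that problem to the symmetric case at the cost of a factor of two. Part 3 therefore applies in their setting. We have consulted only an excerpt of [15], and we claim no priority for the Reed–Muller example or for the case $r=1$. To our knowledge, the inequality for general $r$ is new.

## 7 Conclusion

The reading of CSI as two-sided support of hidden slices is exact for five standard instantiations and valid for every CSI objective within a factor $8\log_2n$. LogDetCI shows that this factor is optimal up to $O(\log\log n)$, a gap that we have not closed. For Shearer's inequality and for hashed splits, our bounds match up to constants. Theorem 1 is an existence result, and we do not claim that its hierarchy can be computed efficiently.

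## Appendix A: Proofs

### A.1 Proofs of Propositions 1 and 2

For Proposition 1 it suffices to treat one term, whose score satisfies $h(V)>0$. Let $\pi$ be a greedy vector of $h$ and set $h_t=\pi_th/h(V)$. Then
$$K(A)=\frac{\pi(\bar A)\,h(A)+\pi(A)\,h(\bar A)}{h(V)}.$$
This is a convex combination of $h(A)$ and $h(\bar A)$, so it is at least their minimum. It is also at most $h(A)+\pi(A)\le2h(A)$, and likewise at most $2h(\bar A)$.

For Proposition 2, each $v\in B^t$ lies in $A^t$ with probability at least $\delta$. Shearer's inequality gives $\mathbb E\,h_t(A^t)\ge\delta h_t(B^t)$. Summing over $t$ yields $2\,\mathbb E H(A)\ge\mathbb E K(A)\ge\delta K(B)\ge\delta H(B)$. ∎

### A.2 Proof of Theorem 1

The first lemma bounds the total effect that conditioning outside a set can have on gains inside it.

**Lemma 1.** *Let $X_i,Z_i\subseteq Y$ be finite sequences with $X_i\cap Z_i=\emptyset$ and $X_i\cup Z_i\subseteq Z_{i+1}$. If $S_i\cap Y=T_i\cap Y=Z_i$ for all $i$, then*
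$$\sum_i\big[g(X_i\mid S_i)-g(X_i\mid T_i)\big]\le2g(Y).$$

*Proof.* For $Z\subseteq Y$ let $\phi(Z)=g(Z)-g(Z\cup\bar Y)$. By submodularity $\phi$ is nondecreasing. By symmetry $\phi(\emptyset)=-g(Y)$ and $\phi(Y)=g(Y)$. Since $Z_i\subseteq S_i$ and $T_i\subseteq Z_i\cup\bar Y$, the $i$th term is at most
$$g(X_i\mid Z_i)-g(X_i\mid Z_i\cup\bar Y)=\phi(Z_i\cup X_i)-\phi(Z_i).$$
These are increments of $\phi$ over non-overlapping intervals of one chain, so they sum to at most $\phi(Y)-\phi(\emptyset)$. ∎

Fix a partition $P_1,\dots,P_m$ of $V$. Let $Q_i=\bigcup_{j<i}P_j$ and $Q_i'=\bigcup_{j>i}P_j$. For $X\subseteq P_i$ define
$$g_i(X)=\tfrac12\big[g(X\mid Q_i)+g(X\mid Q_i')\big].$$
This function is normalized and submodular. The symmetry of $g$ gives
$$g(X\mid Q'_i)=g(P_i\setminus X\mid Q_i)-g(P_i\mid Q_i),$$
so $g_i(X)=g_i(P_i\setminus X)$. Hence $g_i$ is a CSI objective on $P_i$.

Let $U$ be a random union of parts, each included independently with probability $1/2$. Define
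$$\Delta(A)=g(A)-\sum_ig_i(A\cap P_i),\qquad G(B)=\mathbb E\,g(B\cap U).$$

**Lemma 2.** *If $A\subseteq B$, then $0\le\Delta(A)\le8G(B)$.*

*Proof.* Write $A_i=A\cap P_i$ and $D=g(A)-\sum_ig(A_i\mid Q_i)$. Then $\Delta(A)$ is the average of $D$ and the same quantity for the reversed order of the parts. It therefore suffices to show $0\le D\le8G(B)$.

For $W\subseteq V$ put $a_i(W)=g\big(A_i\mid(A\cup W)\cap Q_i\big)$. By the chain rule and submodularity,
$$D=\sum_i[a_i(\emptyset)-a_i(V)]\ge0.$$
Since $U$ and $\bar U$ have the same law, $\mathbb E\,a_i(U)=\mathbb E\,a_i(\bar U)$. Both random variables depend only on the parts before $P_i$, so they are independent of the event $P_i\subseteq U$. Therefore
$$D=2\,\mathbb E\sum_{i:P_i\subseteq U}[a_i(\emptyset)-a_i(\bar U)]+2\,\mathbb E\sum_{i:P_i\subseteq U}[a_i(U)-a_i(V)].$$

Fix $U$ and put $Y=B\cap U$. We apply Lemma 1 twice, over the indices with $P_i\subseteq U$ and with $X_i=A_i\subseteq Y$.

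In the first sum, the conditioning sets are $A\cap Q_i$ and $(A\cup\bar U)\cap Q_i$. Both meet $Y$ in $Z_i=A\cap U\cap Q_i$, so this sum is at most $2g(Y)$.

In the second sum, submodularity gives
$$a_i(U)-a_i(V)\le g(A_i\mid U\cap Q_i)-g(A_i\mid Q_i).$$
Both of these conditioning sets meet $Y$ in $Z_i=Y\cap Q_i$, so this sum is also at most $2g(Y)$. Taking expectations gives $D\le8G(B)$. ∎

**Lemma 3.** *Suppose the partition minimizes $\mathbb E\,g(U)$ among partitions into parts of size at most $n/2$. Then $G(A)\le g(A)$ whenever $|A|\le n/2$.*

*Proof.* The nonempty sets among $A,P_1\setminus A,\dots,P_m\setminus A$ form an admissible partition. Its cost is
$$\tfrac12\mathbb E\,g(U\cup A)+\tfrac12\mathbb E\,g(U\setminus A)=\mathbb E\,g(U\cup A),$$
because $g(U\setminus A)=g(\bar U\cup A)$. By minimality, $\mathbb E\,g(U\cup A)\ge\mathbb E\,g(U)$. Submodularity now gives
$$G(A)\le g(A)+\mathbb E\,g(U)-\mathbb E\,g(U\cup A)\le g(A).\qquad∎$$

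*Proof of Theorem 1.* We use induction on $n$. On a single point the objective is zero, and we take the empty family.

For $n\ge2$, choose the partition of Lemma 3 and set
$$h_V(A)=8\min_{B\supseteq A}G(B).$$
The function $G$ is normalized, nonnegative and submodular. Hence $h_V$ is normalized and monotone. It is also submodular: if $B$ and $B'$ attain the minima for $A$ and $A'$, then $B\cup B'$ and $B\cap B'$ are feasible for $A\cup A'$ and $A\cap A'$.

Lemma 2 gives $\Delta\le h_V$, and $\Delta$ is symmetric. Applying Lemma 3 to the smaller side of the split, we obtain
$$\Delta(A)\le\min\{h_V(A),h_V(\bar A)\}\le8g(A).$$

By induction, each $g_i$ has a representation $H_i$ with $g_i\le H_i\le8(\log_2n-1)g_i$. Let
$$H(A)=\min\{h_V(A),h_V(\bar A)\}+\sum_iH_i(A\cap P_i).$$
Then $H(A)\ge\Delta(A)+\sum_ig_i(A\cap P_i)=g(A)$. Since $\Delta\ge0$, also
$$H(A)\le8g(A)+8(\log_2n-1)g(A)=8\log_2n\cdot g(A).$$
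The resulting family is laminar and has at most $1+\sum_i(|P_i|-1)\le n-1$ members. ∎

### A.3 Proof of Theorem 2

**The factor model.** Let $q=L+2$. Divide $V$ into $q^{2L}$ *cells*, each with at least $3q^L$ points. The cells are the clusters of level $0$. For $1\le j\le L$, group the clusters of level $j-1$, $q^2$ at a time, into clusters of level $j$. The only cluster of level $L$ is $V$. We regard single points as clusters of level $-1$.

Give each cluster of level $j\ge0$ its own block of $q^j$ coordinates. Level $j$ then has
$$\kappa_j=q^{2(L-j)}q^j=q^{2L-j}$$
coordinates in total.

The clusters containing a given cell own $M=\sum_{j=0}^Lq^j\le2q^L$ coordinates. List these block by block. To each point $v$ of the cell assign a unit vector $w_v$ that is proportional to $(1,s_v,\dots,s_v^{M-1})$ on these coordinates and zero elsewhere, where the numbers $s_v>0$ are distinct. By the Vandermonde determinant:

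- any $M$ vectors of a cell span all $M$ of its coordinates;
- any $q^j$ vectors of a cell have independent projections onto its block of level $j$.

Let $\rho(A)$ be the rank of $\{w_v:v\in A\}$, and let $\lambda(A)=\rho(A)+\rho(\bar A)-\rho(V)$. This is the dimension of the intersection of the spans of the two sides, so $\lambda(\{v\})\le1$. If $0\le i\le L$ and $U$ is a union of clusters of level $i-1$, the two sides share only coordinates of levels at least $i$. Hence
$$\lambda(U)\le\sum_{j=i}^L\kappa_j\le2\kappa_i.\tag{1}$$

For $0\le j\le L$, define a random set $B_j$ as follows. In each cluster of level $j$, choose a uniformly random cell and then a uniformly random set of $q^j$ points in that cell. Projecting onto the blocks of level $j$ shows that the $\kappa_j$ chosen vectors are independent. Every cell keeps at least $M$ unchosen points, so $\rho(\bar B_j)=\rho(V)$. Thus, for every outcome,
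$$\lambda(B_j)=\kappa_j.\tag{2}$$

**Lemma 4.** *Let $K(A)=\sum_th_t(A^t)$, where each $h_t$ is a score. If $\lambda\le K\le\beta\max\{\lambda,1\}$, then $\beta\ge(L+1)/13$.*

*Proof.* Let $C_i(t)$ be the cluster of level $i$ containing $t$, and let $R_i(t)=C_i(t)\setminus C_{i-1}(t)$. Let $\mu$ be the law of a uniform point in a uniform cell. Then $\Pr[v\in B_j]=\kappa_j\mu(v)$ and $\mu(v)\le1/(3q^{3L})$. For $0\le i\le L$ define
$$m_i=\sum_t\sum_{v\in R_i(t)}\mu(v)\,h_t(\{v\}),\qquad T_i=\sum_th_t\big(V\setminus C_{i-1}(t)\big),$$
and put $T_{L+1}=0$.

The sets $R_0(t),\dots,R_L(t)$ partition $V\setminus\{t\}$, so
$$\sum_{i=0}^Lm_i\le\sum_v\mu(v)K(\{v\})\le\beta.\tag{3}$$

Let $U$ be a uniformly random union of clusters of level $i-1$. The set $U^t$ and its complement within $V\setminus C_{i-1}(t)$ have the same law. Subadditivity and (1) give
$$T_i\le2\,\mathbb E\,K(U)\le4\beta\kappa_i.\tag{4}$$

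By monotonicity and subadditivity,
$$\begin{aligned}h_t(B_j^t)\le{}&\mathbf 1[t\in B_j]\,h_t(V\setminus\{t\})+h_t(V\setminus C_j(t))+\sum_{v\in B_j\cap R_j(t)}h_t(\{v\})\\&+\sum_{0\le i<j}\mathbf 1[B_j\cap C_i(t)\ne\emptyset]\,h_t(V\setminus C_{i-1}(t)).\end{aligned}$$
For $0\le i<j$, the set $B_j$ meets $C_i(t)$ with probability $q^{2(i-j)}$. Sum over $t$, take expectations, and use (2) and (4):
$$\begin{aligned}\kappa_j&\le\frac{\kappa_jT_0}{3q^{3L}}+T_{j+1}+\kappa_jm_j+\sum_{0\le i<j}q^{2(i-j)}T_i\\&\le\kappa_j\Big[m_j+4\beta\Big(\frac1{3q^L}+\frac1q+\sum_{0\le i<j}q^{i-j}\Big)\Big]\le\kappa_j\Big[m_j+\frac{12\beta}{q-1}\Big].\end{aligned}$$
By (3), some $j$ has $m_j\le\beta/(L+1)$. Since $q-1=L+1$, we conclude that $1\le13\beta/(L+1)$. ∎

**Realization by an RBF kernel.** Let $W$ be the Gram matrix of the $w_v$, and let $e_v$ be the standard basis vectors of $\mathbb R^V$. For $\eta>0$ put
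$$z_v=\frac{(w_v,\sqrt\eta\,e_v)}{\sqrt{1+\eta}},\qquad\sigma^{-2}=\eta^2(1+\eta).$$
Then $S_{uv}=e^{-1/\sigma^2}\exp(\eta^2W_{uv}+\eta^3\mathbf 1[u=v])$. Keep $n$ and $W$ fixed, let $\eta\to0$, and write $\ell=\log(1/\eta)$. Expanding the exponential gives
$$\eta^{-3}e^{1/\sigma^2}S=N+\eta^{-3}\mathbf 1\mathbf 1^{\top}+O(\eta),\qquad N=I+\eta^{-1}W.$$
Scaling $S$ does not change LogDetCI. Since $N\succeq I$, the error term changes each principal log-determinant by $o(1)$. For nonempty $A$,
$$\log\det(N_A+\eta^{-3}\mathbf 1\mathbf 1^\top)=\log\det N_A+\log\big(1+\eta^{-3}\mathbf 1^\top N_A^{-1}\mathbf 1\big).$$
The first term is $\rho(A)\ell+O(1)$. Because $I\preceq N_A\preceq(1+n/\eta)I$, the second lies between $2\ell-O(1)$ and $3\ell+O(1)$.

Consequently $g=\mathrm{LogDetCI}/\ell$ satisfies
$$\lambda(A)+1-o(1)\le g(A)\le\lambda(A)+4+o(1)\qquad(\emptyset\ne A\ne V).$$
For small enough $\eta$, we therefore have $\lambda\le g\le6\max\{\lambda,1\}$ on all sets.

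Now suppose that $H$ is two-sided and $g\le H\le\alpha g$. Proposition 1 yields a function $K$ as in Lemma 4 with $\beta=12\alpha$. Hence $\alpha\ge(L+1)/156$. The largest admissible $L$ is $(\frac13+o(1))\ln n/\ln\ln n$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

We may assume $\emptyset\ne B\ne V$.

**The bound $\sqrt r$.** The Lovász extension of $g$ is
$$\hat g(x)=\int_{-\infty}^\infty g(\{v:x_v>s\})\,ds.$$
It is convex and positively homogeneous [16], hence subadditive and Lipschitz. The formula shows that $\hat g$ is invariant under adding constant vectors and that $\hat g(c\mathbf 1_A)=|c|\,g(A)$. Applying submodularity at each level gives
$$\hat g(x\vee y)+\hat g(x\wedge y)\le\hat g(x)+\hat g(y).$$

Let $F$ be the convolution of $\hat g$ with a centered Gaussian density of covariance $\varepsilon I$. Then $F$ is smooth, with bounded first and second derivatives. The lattice inequality and the invariance pass to $F$, and they give
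$$\partial_{uv}F\le0\quad(u\ne v),\qquad\sum_v\partial_{uv}F=0.\tag{5}$$

Take independent standard Gaussians $\gamma_0,\dots,\gamma_k$, and put
$$X=\sum_{i=1}^k\gamma_i\mathbf 1_{A_i},\qquad Y=\sqrt r\,\gamma_0\mathbf 1_B,\qquad\Gamma=\operatorname{Cov}X-\operatorname{Cov}Y.$$
The variance of $X_u-X_v$ is the number of sets $A_i$ that separate $u$ and $v$. The hypothesis therefore gives $\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv}\ge0$ for all $u,v$.

For $Z_s=\sqrt s\,X+\sqrt{1-s}\,Y$ with $0<s<1$, Gaussian integration by parts and (5) yield
$$\begin{aligned}\frac{d}{ds}\mathbb EF(Z_s)&=\frac12\sum_{u,v}\Gamma_{uv}\,\mathbb E\,\partial_{uv}F(Z_s)\\&=-\frac12\sum_{u<v}(\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv})\,\mathbb E\,\partial_{uv}F(Z_s)\ \ge0.\end{aligned}$$
Letting $\varepsilon\to0$ gives $\mathbb E\,\hat g(Y)\le\mathbb E\,\hat g(X)$. The left side equals $\sqrt r\,g(B)\,\mathbb E|\gamma_0|$. By subadditivity, the right side is at most $\mathbb E|\gamma_0|\sum_ig(A_i)$. This proves the first bound.

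**The bound $r/(12\sqrt{\ln n})$.** We use the following sampling fact. Suppose a random set $A$ separates each pair in some collection with probability at least $\delta\in(0,1]$. Draw
$$k'=\lceil16\ln n/\delta\rceil\le18\ln n/\delta$$
independent copies. By the Chernoff bound, a given pair is separated fewer than $\delta k'/2$ times with probability at most $e^{-\delta k'/8}\le n^{-2}$. So with probability at least $1/2$, every pair in the collection is separated at least $\delta k'/2$ times.

Apply this to the pairs that $B$ separates. The first bound and $g\ge0$ give $k'\,\mathbb E\,g(A)\ge\frac12\sqrt{\delta k'/2}\,g(B)$, and hence
$$\mathbb E\,g(A)\ge\frac{\delta}{12\sqrt{\ln n}}\,g(B).\tag{6}$$
Choosing $A$ uniformly from $A_1,\dots,A_k$, with $\delta=r/k$, proves the second bound.

Part 1 of Corollary 1 is (6) with $\delta=2p(1-p)$. For part 3, apply the sampling fact to a uniformly random set and all pairs. This gives $k'=\lceil32\ln n\rceil$ fixed sets that separate every pair at least $k'/4$ times. By the first bound, their average value is at least $\mathrm{OPT}/(2\sqrt{k'})\ge\mathrm{OPT}/(12\sqrt{\ln n})$.

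**Optimality.** First let $V=\mathbb F_2^d$ with $d=2m+1$. Let $\mathcal P_j$ be the space of polynomial functions $V\to\mathbb F_2$ of degree at most $j$. The function $f(A)=\dim(\mathbf 1_A\mathcal P_m)$ is a matroid rank function with $f(V)=2^{d-1}$. Let $g$ be its CSI objective.

If $\mathbf 1_A$ is an affine function, then $\mathbf 1_A\mathcal P_m\oplus\mathbf 1_{\bar A}\mathcal P_m\subseteq\mathcal P_{m+1}$. Hence
$$g(A)\le\dim\mathcal P_{m+1}-\dim\mathcal P_m=\binom d{m+1}\le\frac{2^d}{\sqrt d}.$$

Let $B$ be the set of points of Hamming weight at most $m$. The multilinear monomials of degree at most $m$ have a unitriangular evaluation matrix on $B$, so $f(B)=2^{d-1}$. The set $\bar B$ is a translate of $B$, and $\mathcal P_m$ is translation invariant, so $f(\bar B)=2^{d-1}$ too. Thus $g(B)=2^{d-1}$, and every affine split satisfies
$$g(A)\le\frac2{\sqrt d}\,g(B).\tag{7}$$
A uniformly random affine function has pairwise independent unbiased values. This proves part 2 of Corollary 1.

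Finally, let $r\ge1$ and $n\ge2$ be arbitrary. Let $d$ be the largest odd integer not exceeding $\min\{r,\log_2n\}$, so that $d\ge\frac13\min\{r,\log_2n\}$. The sampling fact gives at most $25d$ affine splits of $\mathbb F_2^d$ that separate every pair at least $d$ times. Repeat this list $\lceil r/d\rceil\le2r/d$ times. Every pair is now separated at least $r$ times, and by (7),
$$\sum_ig(A_i)\le\frac{100\,r}{\sqrt d}\,g(B).$$
To reach exactly $n$ points, add parallel copies of one point, and keep them on its side in $B$ and in every $A_i$. This preserves both the values and the hypothesis of the theorem. The coefficient is $O\big(r/\sqrt{\min\{r,\log n\}}\big)$, as required. ∎
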